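# The Onset of Non-Integer Degrees of Freedom for the Multivariate Gamma Distribution with a Generic Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-singular $(p\times p)$-covariance matrix $\Sigma$ let $r$ be the largest nullity of a positive semi-definite matrix which differs from $\Sigma^{-1}$ only on the diagonal. We show that, for Lebesgue-almost every $\Sigma$, the non-integer degrees of freedom $\nu$ for which the multivariate gamma distribution of Krishnamoorthy and Parthasarathy exists have the exact infimum $r-1$. For such $\Sigma$ no non-integer $\nu<r-1$ is admissible, whereas every $\nu>r-1$ within some distance $\varepsilon(\Sigma)>0$ of an integer is admissible. Consequently, for almost every $\Sigma$ the infimum is at most the integer part of $(\sqrt{8p+1}-3)/2$, with equality on a set of positive measure. Values $\nu>r-1$ farther from the integers are not decided here.

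## 1. Introduction

Let $\Sigma$ be a non-singular $(p\times p)$-covariance matrix, $p\ge2$. The $\Gamma_p(\alpha,\Sigma)$-distribution of Krishnamoorthy and Parthasarathy [6] with $\nu=2\alpha>0$ degrees of freedom is specified by the Laplace transform (Lt)

$$|I_p+\Sigma T|^{-\alpha},\qquad T=\operatorname{diag}(t_1,\dots,t_p),\quad t_i\ge0. \tag{1.1}$$

For $\nu\in\mathbb N$ it is the law of half the diagonal of a $W_p(\nu,\Sigma)$-Wishart matrix. For other $\nu$ the inverse transform may take negative values. We call $\nu$ *admissible* for $\Sigma$ if (1.1) is the Lt of a probability density (pdf).

For a complete Wishart matrix the corresponding problem was solved by Gindikin [4]:

$$|I_r+\Theta|^{-\nu/2}\ \text{ is the Lt of a random positive semi-definite matrix}\iff \nu\in\mathbb N\cup(r-1,\infty). \tag{1.2}$$

For the diagonal the answer depends on $\Sigma$. Royen [9] proved that all $\nu>[(p-1)/2]$ are admissible, where $[\,\cdot\,]$ is the integer part, and asked whether the unit interval just below this bound can contain inadmissible values. If $\Sigma$ is a positive diagonal matrix plus a positive semi-definite matrix of rank $m$, then all $\nu>m-1$ are admissible (see [9]). By results of Griffiths [5] and Bapat [1], all $\nu>0$ are admissible exactly when sign changes of the variables turn $\Sigma^{-1}$ into an M-matrix.

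A general criterion, consisting of infinitely many inequalities for $\alpha$-permanents, is due to Vere-Jones [12]. Shirai and Takahashi conjectured in this language that all $\nu\ge1$ are admissible (see [3]). Brändén [2] disproved this by means of the form of (1.2) given by Scott and Sokal [10]. Recently Wei [13] obtained positivity for the powers $-\alpha$ of arbitrary hyperbolic polynomials in $n$ variables, but his range $\alpha\ge4096n^2$ is far above the values in question here.

None of these results gives a finite criterion for the point at which the non-integer admissible values of a general $\Sigma$ begin. We determine this point for almost every $\Sigma$. It is $r-1$, as in (1.2), where $p-r$ is now the minimum rank of factor analysis, computed for $\Sigma^{-1}$. The case $r=1$ is the M-matrix case. The obstruction below $r-1$ is deduced from (1.2), in the spirit of [2] and [10]. The main part is the existence statement. It is obtained by repeated use of Royen's relation between central and non-central gamma densities, one variable at a time and in an order which depends on the argument of the density.

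## 2. A Rank Condition for the Existence of the $\Gamma_p(\alpha,\Sigma)$-Distribution

Let $Q=(q_{ij})=\Sigma^{-1}$, with principal submatrices $Q_S$, $\emptyset\ne S\subseteq\{1,\dots,p\}$. A *completion* of $Q_S$ is a positive semi-definite matrix with the same off-diagonal elements as $Q_S$. We set

$$\begin{aligned}r(\Sigma)&=\text{largest nullity of a completion of }Q,\\ \rho(\Sigma)&=\text{largest nullity of a completion of any }Q_S.\end{aligned} \tag{2.1}$$

Thus $p-r(\Sigma)$ is the minimum rank of $Q$ in the sense of Shapiro (see [7] and [11]).

Let the columns of $N$ be a basis of the kernel of a completion. The completion is *non-degenerate* if every symmetric matrix of the appropriate size has the form $N^TTN$ with a real diagonal $T$. We call $\Sigma$ *regular* if all $q_{ij}\neq0$ and all singular completions of all $Q_S$ are non-degenerate.

**Theorem 1.** Suppose that $\Sigma^{-1}$ has no zero elements. Then there are $\varepsilon>0$ and a neighbourhood of $\Sigma$ such that every $\nu>\rho(\Sigma)-1$ at a distance less than $\varepsilon$ from a positive integer is admissible for all covariance matrices in this neighbourhood.

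From this we derive the main result.

**Theorem 2.** Lebesgue-almost every $\Sigma$ is regular. If $\Sigma$ is regular and $r=r(\Sigma)$, then

(a) no non-integer $\nu<r-1$ is admissible;

(b) there is $\varepsilon=\varepsilon(\Sigma)>0$ such that every $\nu>r-1$ at a distance less than $\varepsilon$ from an integer is admissible.

In particular,

$$\inf\{\nu\notin\mathbb N:\ \nu\text{ is admissible for }\Sigma\}=r(\Sigma)-1, \tag{2.2}$$

and the interval $(k-1,k)$, $k\in\mathbb N$, contains an admissible value if and only if $r(\Sigma)\le k$.

**Corollary.** For regular $\Sigma$ the infimum (2.2) is at most $[(\sqrt{8p+1}-3)/2]$. Equality holds on a set of positive measure.

We use the following consequence of Landau's theorem ([14], ch. II, §5). If the Lt of a positive measure on $[0,\infty)^p$ agrees for all large $T$ with a function which is real analytic on an open convex set containing these $T$, then the Lt converges and equals that function on the whole set.

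**Proof of theorem 2.** The symmetric $(S\times S)$-matrices of a fixed nullity form a smooth manifold. Its tangent space at a matrix $H$ with kernel basis $N$ is $\{R:N^TRN=0\}$. The map which deletes the diagonal is therefore a submersion at $H$ exactly when $T\mapsto N^TTN$ is onto. By Sard's theorem almost every $Q$, and hence almost every $\Sigma$, is regular. (Compare the generic rank bound in [11].)

Submersions are open, and the non-zero eigenvalues of $H$ keep their signs under small perturbations. This gives:

$$\text{if a matrix has a non-degenerate completion, all nearby matrices have a completion of the same nullity.} \tag{2.3}$$

Let $\Sigma$ be regular. For large $t$ the Schur complement $Q_S-Q_{S,S^c}(Q_{S^c}+tI)^{-1}Q_{S^c,S}$ is close to $Q_S$, and each of its completions yields a completion of $Q$ of the same nullity. By (2.3), $\rho(\Sigma)=r(\Sigma)$. So (b) follows from theorem 1 if $r\ge2$.

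If $r=1$, then $q_{ij}q_{jl}q_{li}<0$ for all distinct $i,j,l$, since otherwise $Q_{\{i,j,l\}}$ has a completion of rank one. After sign changes which make all $q_{1j}$, $j\neq 1$, negative, $Q$ is thus an M-matrix. Then all $\nu>0$ are admissible by [1].

For (a), let $\nu$ be admissible, and let $H$ be a completion of $Q$ with nullity $r$ and orthonormal kernel basis $N$. The Lt equals $|Q|^\alpha|Q+T|^{-\alpha}$ whenever $Q+T$ is positive definite. Exponential tilting and a change of scale show that

$$\left(\frac{|H+\delta I_p|}{|H+\delta(I_p+T)|}\right)^{\alpha}$$

is the Lt of a probability distribution for every $\delta>0$. As $\delta\to0$ it tends to $|I_r+N^TTN|^{-\alpha}$. This limit is therefore the Lt of a random vector $X$, also for all real $T$ near $0$.

It follows that $\sum t_iX_i=0$ almost surely whenever $N^TTN=0$. Hence $X$ is the diagonal of $NYN^T$ for a random symmetric $(r\times r)$-matrix $Y$. By non-degeneracy, $E\operatorname{etr}(-\Theta Y)=|I_r+\Theta|^{-\alpha}$ for all symmetric $\Theta$ near $0$. Each $v^TYv$, $v\ne0$, has a gamma distribution, so $Y$ is positive semi-definite. Now (1.2) gives (a). □

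**Proof of the corollary.** Non-degeneracy implies $r(r+1)/2\le p$, which is the stated bound. Now let $r$ be the largest integer with $r(r+1)/2\le p$. Choose a $(p\times r)$-matrix $N$ whose rows include all sums $\mathbf e_i+\mathbf e_j$, $i\le j$, of unit coordinate vectors. The orthogonal projection $H$ whose kernel is the column space of $N$ is a non-degenerate completion of $H+I_p$. By (2.3), equality holds for every regular $\Sigma$ near $(H+I_p)^{-1}$. □

## 3. Estimates for Non-Central Multivariate Gamma Densities

Let $V\subseteq\{1,\dots,p\}$, let $J$ be a real symmetric $(V\times V)$-matrix with zero diagonal, and let $h$ be a real $(V\times d)$-matrix with rows $h_i$. We allow $d=0$, and vectors are filled up with zeros where necessary. With $U=\operatorname{diag}(u_i)$ near $0$ and multi-indices $n=(n_i)$, define

$$|I-UJ|^{-\alpha}\operatorname{etr}\big(h^T(I-UJ)^{-1}Uh\big)=\sum_nP_nu^n,\qquad Z(J,h)=\sum_nP_n\prod_{i\in V}\frac{\Gamma(\alpha)}{\Gamma(\alpha+n_i)}. \tag{3.1}$$

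The $P_n$ grow at most geometrically, locally uniformly in the parameters. Hence $Z$ is an entire function of $J$ and $hh^T$. For $V=\emptyset$ we put $Z=1$.

For $a\in\mathbb R^V$ with a positive definite $A=\operatorname{diag}(a)-J$, write $G=A^{-1}$ and $m=Gh$, with rows $m_i$. With $X=\operatorname{diag}(x_i)$, $x_i>0$, let

$$f(x)=|A|^\alpha\operatorname{etr}(-h^TGh)\,Z(X^{1/2}JX^{1/2},X^{1/2}h)\prod_{i\in V}\frac{x_i^{\alpha-1}e^{-a_ix_i}}{\Gamma(\alpha)}. \tag{3.2}$$

The scaling by $X^{1/2}$ multiplies $P_n$ by $x^n$. Termwise integration therefore shows that, for large $T$, the Lt of $f$ is

$$\left(\frac{|A|}{|A+T|}\right)^{\alpha}\operatorname{etr}\big(h^T((A+T)^{-1}-G)h\big)=|I+GT|^{-\alpha}\operatorname{etr}\big(-T(I+GT)^{-1}mm^T\big). \tag{3.3}$$

So $f$ is the non-central gamma density with the covariance matrix $G$ and the non-centrality matrix $mm^T$, except that it may take negative values.

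The first lemma is a non-central version of the case $p_2=1$ of theorem 1 in [9]. Fix $o\in V$, and let $J'$ be the restriction of $J$ to $V'=V\setminus\{o\}$. For a point $s=(\xi,\sqrt{1-\|\xi\|^2})$ of the upper unit hemisphere in $\mathbb R^{d+1}$, let $h(s)$ be the $(V'\times(d+1))$-matrix with rows $h_i+J_{io}s$. For $\nu>d$ let $w_\alpha(ds)$ be the probability distribution under which $\xi$ has the density

$$\frac{\Gamma(\alpha)}{\pi^{d/2}\Gamma(\alpha-d/2)}(1-\|\xi\|^2)^{\alpha-d/2-1},\qquad\|\xi\|<1.$$

For $d=0$ it is the unit mass at $s=1$.

**Lemma 1.** If $\nu>d$, then

$$Z(J,h)=\int e^{2h_o\cdot\xi}\,Z(J',h(s))\,w_\alpha(ds). \tag{3.4}$$

**Proof.** For an integer $\nu>d$, $f$ is the pdf of the squared row lengths of a Gaussian matrix with mean $m$ and $\nu$ independent columns of covariance $G/2$. Polar coordinates give

$$Z(J,h)=E\exp\Big(\sum_{i,j}J_{ij}\,s_i\cdot s_j+2\sum_ih_i\cdot s_i\Big),$$

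where the $s_i$ are independent and uniform on the unit sphere of $\mathbb R^\nu$. Conditioning on $s_o$, and a rotation which fixes the first $d$ axes, yield (3.4).

Now replace $(J,h)$ by $(\zeta J,\zeta h)$. Both sides of (3.4) are entire in $\zeta$. Their Taylor coefficients are rational in $\alpha$, because $h(s)h(s)^T$ is a polynomial in $\xi$ and the moments of $\xi$ are rational in $\alpha$. They agree for infinitely many $\alpha$, and hence for all $\alpha>d/2$. □

From now on $1/2\le\nu\le2p$ and $V\neq\emptyset$. The letters $c,C$ denote positive constants which depend only on $p$ and may change from line to line. Subscripts indicate further dependences.

We call $a$ *feasible* if $A$ is positive definite and all $a_i\ge1$. Let $\hat A=(A_{ij}/\sqrt{a_ia_j})$, and put

$$\begin{gathered}\lambda(a)=\max_ia_iG_{ii},\qquad \eta(a)=\max_i a_i^{-1/2}\sum_{j\ne i}|\hat A_{ij}|,\\ \psi(a)=\sum_ia_i+\operatorname{tr}(h^TGh),\qquad z(a)=Z(J,h)\,e^{-\psi(a)}\prod_ia_i^{\alpha-1/2}.\end{gathered} \tag{3.5}$$

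Thus $z(a)$ has the sign of $Z(J,h)$. Since $\hat A$ has unit diagonal, we have $\lambda(a)\ge1$, $\eta(a)\le p$ and

$$(p\lambda(a))^{-1}I\le\hat A\le pI. \tag{3.6}$$

The function $\varphi(a)=\psi(a)-\log|A|$ is strictly convex on the set where $A$ is positive definite. It tends to infinity at the boundary of this set and, by Hadamard's inequality, at infinity. We call its minimizer $a^*$ the *centre* of $(J,h)$. Since $\partial\varphi/\partial a_i=1-\|m_i\|^2-G_{ii}$, the centre is characterized by

$$\|m_i\|^2+G_{ii}=1,\qquad i\in V. \tag{3.7}$$

It is feasible, because $a_i\ge1/G_{ii}$. We call $\omega=\varphi(a)-\varphi(a^*)$ the *excess* of $a$.

**Lemma 2.** Let $a$ be feasible, with excess $\omega$ and $\lambda=\lambda(a)$. Then

(a) $\sum_i\big(\sqrt{a_i}-\sqrt{a_i^*}\big)^2\le2p\omega$, and hence $a_i/a_i^*$ and $a_i^*/a_i$ are at most $C(1+\omega)$;

(b) $\lambda(a^*)\le C(1+\omega)^2\lambda$;

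(c) $z(a)=\chi e^{-\omega}z(a^*)$, where $\chi>0$ and both $\chi$ and $1/\chi$ are at most $C((1+\omega)\lambda)^C$.

**Proof.** Stars refer to the centre. Put $D=A-A^*$. From $G=G^*-G^*DG^*+G^*DGDG^*$ and (3.7) we get

$$\omega=\operatorname{tr}(m^{*T}DGDm^*)+\sum_y(y-1-\log y),$$

where $y$ runs through the eigenvalues of $G^*A$. Since $y-1-\log y\ge(y-1)^2/(2+2y)$, the last sum is at least $\frac12\operatorname{tr}(G^*D(A+A^*)^{-1}D)$. Moreover,

$$G\ge(A+A^*)^{-1}\ge p^{-1}\operatorname{diag}(a+a^*)^{-1}.$$

Therefore

$$\omega\ge\frac1{2p}\sum_i\frac{(a_i-a_i^*)^2}{a_i+a_i^*}\big(\|m_i^*\|^2+G_{ii}^*\big)\ge\frac1{2p}\sum_i\big(\sqrt{a_i}-\sqrt{a_i^*}\big)^2.$$

This proves (a), as $a_i,a_i^*\ge1$. From $y-1-\log y\ge y/2-1$ we get $G^*\le2(1+\omega)G$, and (b) follows. Finally, (c) holds with $\chi=|\hat A^*|\,|\hat A|^{-1}\prod_i(a_i/a_i^*)^{\alpha-3/2}$, which is bounded as stated by (a), (b) and (3.6). □

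Let $g_\beta(x)=x^{\beta-1}e^{-x}/\Gamma(\beta)$, and let $g_\beta(x,y)=e^{-y}\sum_{n\ge0}g_{\beta+n}(x)y^n/n!$ be the univariate non-central gamma density. For $x\ge1$, $y\ge0$ and $\beta\ge1/4$ we have

$$g_\beta(x,y)\le Cx^{-1/2},\qquad|g_{\beta+1}(x,y)-g_\beta(x,y)|\le Cx^{-1}. \tag{3.8}$$

It suffices to check this for $y=0$. There it follows from $g_{\beta+1}(x)-g_\beta(x)=g_\beta(x)(x-\beta)/\beta$ and the bound $g_\beta(x)\le x^{-1}\sqrt\beta\,\exp(-(\sqrt x-\sqrt\beta)^2)$ given by Stirling's formula. We also have

$$g_\alpha(x,y)\ge c_Rx^{-1/2}\qquad\text{if }x\ge1,\ |\sqrt x-\sqrt y|\le R. \tag{3.9}$$

For bounded $x$ this holds by compactness. For large $x$ it follows from $g_\alpha(x,y)=(x/y)^{(\alpha-1)/2}e^{-x-y}I_{\alpha-1}(2\sqrt{xy})$ and the Bessel asymptotics $I_{\alpha-1}(t)\sim e^t/\sqrt{2\pi t}$.

The next lemma compares $f$ with a positive function built from $k$ Gaussian columns. Its proof combines a gamma series of the kind used in [8] with the mixture representation (1.4) of [9].

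**Lemma 3.** Let $k\in\{1,\dots,p\}$ and $\theta=\alpha-k/2$. Let $a$ be feasible, with excess $\omega$ and $\lambda=\lambda(a)$.

(a) Let $d\le k+1$. Put $\tau=\sum_ih_{i,k+1}^2/a_i$, so that $\tau=0$ if $d\le k$. Then

$$z(a)\ge-C\lambda^Ce^{-\omega/2}(|\theta|+\tau).$$

(b) If $d\le k$, $a=a^*$ and $\lambda\le\Lambda$, then $z(a)\ge c_\Lambda-C_\Lambda|\theta|\,\eta(a)$.

**Proof.** By lemma 2 we may assume $a=a^*$ in (a) too. Let $\hat f$ be the function (3.2) belonging to the matrix $\hat A$ and the rows $\hat h_i=h_i/\sqrt{a_i}$. Its mean matrix has the rows $\hat m_i=\sqrt{a_i}\,m_i$, and

$$z(a)=\Gamma(\alpha)^{|V|}\,|\hat A|^{-\alpha}\,\hat f(a)\prod_i\sqrt{a_i}. \tag{3.10}$$

Put $b_i=\sum_j|\hat A_{ij}|\in[1,p]$, $B=\operatorname{diag}(b_i)$ and $K=I-B^{-1/2}\hat AB^{-1/2}$. The matrix $B-\hat A$ is diagonally dominant. Together with (3.6) this gives $0\le K\le(1-\kappa)I$, where $\kappa=(p^2\lambda)^{-1}$. With $u_i=b_i/(b_i+t_i)$ we have $\hat A+T=B^{1/2}(U^{-1}-K)B^{1/2}$.

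Hence the Lt of $\hat f$ is $L_k(T)\,\Phi(u)\prod_iu_i^\theta$. Here $L_k$ is the Lt (3.3) for $\hat A$, $k$ degrees of freedom and the first $k$ columns of $\hat h$, and

$$\Phi(u)=\left(\frac{|I-K|}{|I-UK|}\right)^{\theta}e^{F(u)-F(1,\dots,1)},\qquad F(u)=v^TB^{-1/2}(I-UK)^{-1}UB^{-1/2}v,$$

where $v$ is column $k+1$ of $\hat h$. Note that $\|v\|^2=\tau$.

On the polydisc $|u_i|\le1+\kappa/2$ we have $\|UK\|\le1-\kappa/2$. There the logarithm of the quotient of determinants has modulus at most $2p\log(2/\kappa)$, and $|F|\le3\tau/\kappa$. Suppose first that $\tau\le\kappa$. Then $|\Phi-1|\le C\lambda^C(|\theta|+\tau)$ on the polydisc, and Cauchy's estimates give

$$\Phi(u)=\sum_n\gamma_nu^n,\qquad\sum_n\gamma_n=1,\qquad\sum_{n\ne0}|\gamma_n|\le C\lambda^C(|\theta|+\tau). \tag{3.11}$$

Let $Y$, with rows $y_i$, be a Gaussian matrix with $k$ independent columns of covariance $(\hat A^{-1}-B^{-1})/2\ge0$, whose means are the first $k$ columns of $\hat m$. If we add independent centred Gaussian columns of covariance $B^{-1}/2$, the squared row lengths have the Lt $L_k$. Conditioning on $Y$ gives

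$$L_k(T)=E\prod_iu_i^{k/2}\exp\big(-(1-u_i)b_i\|y_i\|^2\big).$$

By inversion we obtain the following identity of continuous functions:

$$\hat f=f_0+\sum_{n\ne0}\gamma_n(f_n-f_0),\qquad f_n(x)=E\prod_ib_i\,g_{\alpha+n_i}\big(b_ix_i,\,b_i\|y_i\|^2\big)>0. \tag{3.12}$$

By (3.8), $f_n(a)\le C\prod_ia_i^{-1/2}$. With (3.10) and (3.11) this proves (a) for $\tau\le\kappa$. If $\tau>\kappa$, the same argument with $k+1$ Gaussian columns and $v=0$ gives $z(a)\ge-C\lambda^C$. This implies (a), since $1<p^2\lambda\tau$.

In (b) we have $v=0$, and so

$$\partial\Phi/\partial u_i=\theta\,\Phi\cdot\big(K(I-UK)^{-1}\big)_{ii}.$$

Row $i$ of $K$ has length at most $2(b_i-1)$. Cauchy's estimates yield $\sum_nn_i|\gamma_n|\le C_\Lambda|\theta|(b_i-1)$. By (3.8),

$$|f_n(a)-f_0(a)|\le C\Big(\sum_in_ia_i^{-1/2}\Big)\prod_ia_i^{-1/2}.$$

So the series in (3.12), evaluated at $a$, has modulus at most $C_\Lambda|\theta|\,\eta(a)\prod_ia_i^{-1/2}$.

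By (3.7), $|\sqrt{a_i}-\|\hat m_i\||\le\sqrt\Lambda$. By Markov's inequality, with probability at least $1/2$ all $\|y_i-\hat m_i\|$ are at most $p\sqrt\Lambda$. Hence (3.9) gives $f_0(a)\ge c_\Lambda\prod_ia_i^{-1/2}$, and (b) follows from (3.10). □

If $\lambda$ is large, we condition on the variable at which the maximum defining $\lambda$ is attained.

**Lemma 4.** Let $|V|\ge2$ and $\nu>d$. Let $a$ be the centre of $(J,h)$, and choose $o$ with $a_oG_{oo}=\lambda=\lambda(a)$. Let $a'$ be the restriction of $a$ to $V'$. Write $z_s$ for the function $z$ of the pair $(J',h(s))$, and $\omega(s)$ for the excess of $a'$ with respect to this pair. Then $\lambda(a')\le\lambda$, and

$$z(a)=\int z_s(a')\,\mu(ds) \tag{3.13}$$

with a positive measure $\mu$ which satisfies

$$\int\mu(ds)\le C\lambda^C,\qquad\int a_os_{d+1}^2\,\mu(ds)\le C(\nu-d)\lambda^C, \tag{3.14}$$

$$\mu\{s:\omega(s)\le1\}\ge c\,(\nu-d)\lambda^{-1/2}. \tag{3.15}$$

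**Proof.** The number $\psi(a)$ is the maximum of $\sum a_i-\operatorname{tr}(Y^TAY)+2\operatorname{tr}(h^TY)$ over the $(V\times(d+1))$-matrices $Y$. If row $o$ is fixed at $s$, the maximum can be written in two ways:

$$\psi(a)-\|s-m_o\|^2/G_{oo}=2h_o\cdot\xi+\psi_s(a').$$

Here $\psi_s$ belongs to $(J',h(s))$. For this pair, the rows of the mean matrix at $a'$ and the diagonal elements of the inverse matrix are

$$m_i(s)=m_i+\frac{G_{io}}{G_{oo}}(s-m_o),\qquad G_{ii}'=G_{ii}-\frac{G_{io}^2}{G_{oo}}. \tag{3.16}$$

In particular $\lambda(a')\le\lambda$. Lemma 1 now gives (3.13) with

$$\mu(ds)=a_o^{\alpha-1/2}\exp\big(-\|s-m_o\|^2/G_{oo}\big)\,w_\alpha(ds).$$

Put $x=1/G_{oo}\ge1$. By lemma 1 for a single variable and (3.8), the total mass of $\mu$ is

$$\Gamma(\alpha)\,a_o^{\alpha-1/2}x^{1-\alpha}g_\alpha(x,x\|m_o\|^2)\le C\lambda^{\alpha-1/2}.$$

Since $s_{d+1}^2\,w_\alpha(ds)=\nu^{-1}(\nu-d)\,w_{\alpha+1}(ds)$, the same calculation with $\alpha+1$ proves the second part of (3.14).

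By (3.7), $s^*=(m_o,\sqrt{G_{oo}})$ is a unit vector. By (3.16), $\|m_i(s^*)\|^2+G_{ii}'=1$ for all $i\in V'$. Consider the cap $\|s-s^*\|\le\epsilon a_o^{-1/2}$, with $\epsilon=1/(24p)$. The choice of $o$ gives

$$|G_{io}|/G_{oo}\le(G_{ii}/G_{oo})^{1/2}\le(a_o/a_i)^{1/2}.$$

On the cap we therefore have $\|m_i(s)-m_i(s^*)\|\le\epsilon a_i^{-1/2}$. So the $i$-th partial derivative at $a'$ of the function $\varphi$ of $(J',h(s))$ has modulus at most $3\epsilon a_i^{-1/2}$.

Let $a^*(s)$ be the centre of this pair, and put $\delta_i=|\sqrt{a_i}-\sqrt{a_i^*(s)}|$. Convexity and lemma 2(a) give

$$\omega(s)\le3\epsilon\sum_i\frac{|a_i-a_i^*(s)|}{\sqrt{a_i}}\le3\epsilon\sum_i\delta_i(2+\delta_i)\le3\epsilon p\,(1+4\omega(s)).$$

Thus $\omega(s)\le1$ on the cap.

Since $a_o^{-1}\le G_{oo}$, on the cap $s_{d+1}/\sqrt{G_{oo}}$ lies in $[1/2,2]$, and $\|s-m_o\|^2\le4G_{oo}$. The cap has surface area at least $ca_o^{-d/2}$. The density of $w_\alpha$ with respect to surface area is at least $c(\nu-d)s_{d+1}^{\nu-d-1}$. Hence the $\mu$-measure of the cap is at least $c(\nu-d)\lambda^{(\nu-d-1)/2}$, which proves (3.15). □

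## 4. Proof of Theorem 1

The idea is to apply lemma 4 until $\lambda$ is bounded. Each application produces a further null vector of a limiting completion, so that at most $\rho(\Sigma)$ applications are needed. The values of $s$ with a large excess are controlled by lemma 3(a).

Write $\rho=\rho(\Sigma)$. Since $Q$ has no zero elements, $1\le\rho\le p-1$. All integers and all $\nu>p-1$ are admissible. If the theorem were false, then by (3.2) with $h=0$ there would be an integer $k$ with $\max(1,\rho-1)\le k\le p-1$, and sequences

$$\tilde Q\to Q,\qquad\nu\to k,\quad\nu\ne k,\quad\nu>\rho-1,\qquad x\in(0,\infty)^p,$$

such that

$$Z(J,0)<0,\qquad\text{where }J_{ij}=-\tilde q_{ij}\sqrt{x_ix_j}\quad(i\ne j). \tag{4.1}$$

We suppress the index of these sequences, and all limits refer to it. No assumption is made on the behaviour of $x$. We may assume that $\theta=\alpha-k/2$ satisfies $0<|\theta|\le1/4$.

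A *chain of length $d$* is defined along a subsequence. It consists of fixed distinct indices $o_0,\dots,o_{d-1}$ and of $(V_l\times l)$-matrices $h^l$, $0\le l\le d$, where $V_l=\{1,\dots,p\}\setminus\{o_0,\dots,o_{l-1}\}$. Let $a^l$ be the centre of $(J_{V_l},h^l)$, with the matrices $G^l$ and $\hat A^l$, and put $\lambda_l=\lambda(a^l)$. For each $l<d$ we require:

(i) $\lambda_l\to\infty$, and the maximum defining $\lambda_l$ is attained at $o_l$;

(ii) $h^{l+1}=h^l(s)$, as in lemma 4 with $o=o_l$, for points $s$ with $\omega(s)=O(\log\lambda_l)$.

The original sequence is a chain of length $0$, and a subsequence of a chain is a chain. Only lengths $d\le\rho$ will be needed.

**Lemma 5.** For a chain of length $\rho$, the sequence $\lambda_\rho$ is bounded and $\eta(a^\rho)\to0$.

**Proof.** Let $\mathcal C$ be the set of positive semi-definite $(p\times p)$-matrices with a positive diagonal whose off-diagonal elements are the limits of $q_{ij}t_it_j$ along some sequence $t\in(0,\infty)^p$.

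Every matrix in $\mathcal C$ has nullity at most $\rho$. To see this, assume that each $t_i$ converges in $[0,\infty]$. If some $t_i\to\infty$, then all other $t_j\to0$, because $q_{ij}\ne0$. Deleting row and column $i$ leaves a positive diagonal matrix, so the nullity is at most $1$. If all limits are finite, the matrix is the direct sum of a rescaled completion of some $Q_S$ and a positive diagonal matrix, and either summand may be absent.

Extend $a^l$ to all $p$ coordinates by $a^l_{o_j}=a^j_{o_j}$ for $j<l$. By lemma 2(b), $\log\lambda_{l+1}=O(\log\lambda_l)$. Hence lemma 2(a) gives

$$\sqrt{a_i^{l'}}-\sqrt{a_i^l}=O\big(\sqrt{\log\lambda_l}\big),\qquad l<l'\le\rho. \tag{4.2}$$

Let $H^l$ be the $(p\times p)$-matrix with unit diagonal and off-diagonal elements $-J_{ij}(a_i^la_j^l)^{-1/2}$. Its restriction to $V_l$ is $\hat A^l$.

For $l<\rho$ let $v^l$ be column $o_l$ of $\lambda_l^{-1}(\hat A^l)^{-1}$, extended by zeros outside $V_l$. By (i), and since $G^l_{ii}\le1$,

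$$v^l_{o_l}=1,\qquad|v_i^l|\le\min\Big(1,\sqrt{a_i^l/\lambda_l}\Big),\qquad(H^lv^l)_i=0\ \ (i\in V_{l+1}),\qquad v^{lT}H^lv^l=\lambda_l^{-1}. \tag{4.3}$$

For $l'>l$ put $v_i^{l,l'}=v_i^l(a_i^{l'}/a_i^l)^{1/2}$. By (4.2) and (4.3), $v^{l,l'}-v^l\to0$. A direct calculation gives

$$(H^{l'}v^{l,l'})_i=\sqrt{\frac{a_i^l}{a_i^{l'}}}\,(H^lv^l)_i+\frac{a_i^{l'}-a_i^l}{\sqrt{a_i^{l'}}}\cdot\frac{v_i^l}{\sqrt{a_i^l}}.$$

The first term equals $(H^lv^l)_i$, because it vanishes for $i\in V_{l+1}$ and $a_i^{l'}=a_i^l$ for the other $i$. The second term is $O(\lambda_l^{-1/2}\log\lambda_l)$, by (4.2), (4.3) and $a_i^{l'}\ge1$. Therefore

$$H^{l'}v^{l,l'}-H^lv^l\to0. \tag{4.4}$$

We now proceed by induction on $l\le\rho$, and assume that $H^jv^j\to0$ for all $j<l$. Let $W$ have the columns $v^{0,l},\dots,v^{l-1,l}$ and $\mathbf e_i$, $i\in V_l$. If the coordinates $o_0,\dots,o_{l-1}$ are put first, $W$ is a bounded triangular matrix with unit diagonal. Thus $W^{-1}$ is bounded too. By (4.4),

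$$W^TH^lW=\begin{pmatrix}0&0\\0&\hat A^l\end{pmatrix}+o(1). \tag{4.5}$$

So $H^l$ is bounded and its limit points are positive semi-definite. They belong to $\mathcal C$, since $\tilde q_{ij}/q_{ij}\to1$. If $l<\rho$, the relation $v^{lT}H^lv^l\to0$ now implies $H^lv^l\to0$. This completes the induction.

Take $l=\rho$ in (4.5). The zero block already has the maximal size $\rho$. Hence all limit points of $\hat A^\rho$ are non-singular, and $\lambda_\rho$ is bounded.

Suppose that $\eta(a^\rho)$ does not tend to $0$. Then there are $i\in V_\rho$ and a subsequence along which $a_i^\rho$ is bounded, $W$ converges, $H^\rho\to H$, and $\hat A^\rho\to\hat A$, where row $i$ of $\hat A$ has a non-zero off-diagonal element. By (4.3), $|v_i^{l,\rho}|\le(a_i^\rho/\lambda_l)^{1/2}\to0$ for all $l<\rho$. So, in the limit,

$$W^T(H-\sigma\mathbf e_i\mathbf e_i^T)W=\begin{pmatrix}0&0\\0&\hat A-\sigma\mathbf e_i\mathbf e_i^T\end{pmatrix}$$

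for every $\sigma$. Choose $\sigma=1/(\hat A^{-1})_{ii}$. Then the lower block is positive semi-definite and singular. Also $\sigma<1$, because of the non-zero off-diagonal element. Hence $H-\sigma\mathbf e_i\mathbf e_i^T$ belongs to $\mathcal C$ and has nullity $\rho+1$, which is impossible. □

Put $\beta_d=|\theta|$ for $d\le k$, and $\beta_{k+1}=1$. Since $\rho\le k+1$, this defines $\beta_d$ for all $d\le\rho$.

**Lemma 6.** For $0\le d\le\rho$ there is an exponent $N_d\ge0$, depending only on $p$, $\rho$ and $d$, such that every chain of length $d$ satisfies

$$\liminf\ \beta_d^{-1}\lambda_d^{N_d}\,z(a^d)>0. \tag{4.6}$$

Here $z$ belongs to the pair $(J_{V_d},h^d)$.

**Proof.** We use downward induction on $d$. For $d=\rho$ we apply lemma 3(b) with $\rho$ in place of $k$. Together with lemma 5 it gives $\liminf z(a^\rho)>0$, and we take $N_\rho=0$.

Let $d<\rho$. Then $d\le k$ and $\nu>d$. Since subsequences of chains are chains, it suffices to prove (4.6) along some subsequence of each chain. If $\lambda=\lambda_d$ has a bounded subsequence, lemma 3(b) does this, because $\theta\to0$ and $\eta\le p$. We may therefore assume that $\lambda\to\infty$ and that the maximum defining $\lambda$ is attained at a fixed index $o$. We apply lemma 4 and split the integral (3.13) at $\omega(s)=L\log\lambda$, with a constant $L>0$ to be chosen below.

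*Small excess.* Every choice of points $s$ with $\omega(s)\le L\log\lambda$ extends the chain to length $d+1$. Hence there is $c'>0$, depending on the chain and on $L$, such that eventually

$$z_s(a^*(s))\ge c'\beta_{d+1}\,\lambda(a^*(s))^{-N_{d+1}}$$

for all these $s$ simultaneously. Otherwise we could select points $s$ along a subsequence which violate (4.6) for $d+1$.

By lemma 2(c), the integrand $z_s(a')$ is thus positive wherever $\omega(s)\le L\log\lambda$. On the subset where $\omega(s)\le1$ it is at least $c\,c'\beta_{d+1}\lambda^{-N_{d+1}-C}$, by lemma 2(b) and (c). Moreover,

$$(\nu-d)\beta_{d+1}\ge|\theta|/2.$$

Indeed, $\nu-d\ge1/2$ if $d<k$, and $\nu-d=2\theta>0$ if $d=k$. By (3.15), this part of the integral is at least

$$c''|\theta|\lambda^{-N_d},\qquad N_d=N_{d+1}+C+\tfrac12, \tag{4.7}$$

with some $c''>0$. The exponent $N_d$ depends neither on the chain nor on $L$.

*Large excess.* For the remaining $s$, lemma 3(a) gives

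$$z_s(a')\ge-C\lambda^{C-L/2}(|\theta|+\tau(s)).$$

If $d<k$, then $\tau(s)=0$. If $d=k$, then $\nu-d=2\theta$, and $J_{io}^2\le a_ia_o$ gives

$$\tau(s)=s_{d+1}^2\sum_iJ_{io}^2/a_i\le p\,a_os_{d+1}^2.$$

In both cases, by (3.14), this part of the integral is at least

$$-C|\theta|\lambda^{C-L/2}. \tag{4.8}$$

Choose $L$ so large that the exponent in (4.8) is less than $-N_d$. Both (4.7) and (4.8) contain the factor $|\theta|=\beta_d$, and $\lambda\to\infty$. This proves (4.6). □

For $d=0$, lemma 6 shows that eventually $Z(J,0)>0$. This contradicts (4.1), and theorem 1 is proved. □

**Some further remarks.** Theorem 2 cannot hold for all $\Sigma$. For a diagonal $\Sigma$ we have $r(\Sigma)=p$, although every $\nu>0$ is admissible.

The question in [9] concerns the interval $([(p-3)/2],[(p-1)/2])$ for $p\ge5$. For $p=6$ the corollary shows that the whole interval is inadmissible on a set of matrices $\Sigma$ of positive measure. For $p=5$ and all $p\ge7$, the bound of the corollary is at most the left end point. In these dimensions, for almost every $\Sigma$, the interval contains admissible subintervals at both of its ends.

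The proof gives no explicit value of $\varepsilon$. It gives uniformity in $\Sigma$ only locally, so it does not provide a new value of $\nu$ which is admissible for all $\Sigma$ at once. It also leaves open whether, for regular $\Sigma$, the admissible set always has the full form $\mathbb N\cup(r(\Sigma)-1,\infty)$ of (1.2). By theorem 2 and [9], any exceptions lie in a compact subset of $(r(\Sigma)-1,[(p-1)/2])\setminus\mathbb N$.
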